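# CORRELATION-AWARE SPARSE SUPPORT RECOVERY: COHERENCE AND THE BEST ERROR EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathbf y[l]=\mathbf A\mathbf x[l]$, $1\le l\le L$, where $\mathbf A\in\mathbb R^{M\times N}$ is fixed and at most $D$ uncorrelated Gaussian sources are active, with unknown variances in $[1,\kappa]$. Pal and Vaidyanathan bounded the probability of a support error by $\alpha\gamma^{-L}$ under a coherence condition. We ask how large $\gamma$ can be, over all matrices and decoders, when $D>M$. Let $\varepsilon(M,N)$ be the smallest possible bound on the off-diagonal magnitudes of an $N\times N$ matrix with unit diagonal and rank at most $M$. For $N\ge M^2/2$ and $M\ll D\ll M^2/\log^4N$, we prove that the best worst-case exponent $E^*=\sup\log\gamma$ satisfies

$$\frac{1-o(1)}{16\kappa^2D^2\,\varepsilon(M,N)^4}\le E^*\le\frac{1+o(1)}{16\kappa^2D^2\max\{M^{-2},\,\varepsilon(M,\lceil N/2D\rceil)^4\}}.$$

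The lower bound is attained by one nonnegative least squares fit and $N$ threshold tests. In the same regime, an i.i.d. Gaussian matrix has exponent $(1+o(1))M^2/(64\kappa^2D^2\log^2(N/D))$ under its best decoder. When $N$ is polynomial in $M$, $E^*$ has order $M^2/(\kappa^2D^2)$, so Gaussian matrices lose an unbounded factor.

***Index Terms* —** Support Recovery, Multiple Measurement Vector (MMV), Error Exponent, Coherence, Khatri-Rao Product.

## 1. INTRODUCTION

Uncorrelated sources can be located from the covariance of the measurements even when they outnumber the sensors [2]. For Gaussian sources and a fixed matrix of coherence $\mu_A$, Pal and Vaidyanathan [1] gave the error bound $\alpha\gamma^{-L}$, for some $\gamma>1$, provided that $D<\frac12(1+\mu_A^{-2})$. For the wide matrices considered there, the Welch bound confines this condition to $D\le M$. It is therefore tempting to regard coherence as an artifact of the analysis. We show that, well beyond that range, the best possible $\gamma$ is governed by a two-sided form of coherence.

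Tang and Nehorai [3] treated support recovery as hypothesis testing, and exponential decay for $D>M$ was studied in [4, 5]. The closest quantitative result is Theorem 1 of Fengler, Haghighatshoar, Jung and Caire [6]. It concerns random complex spherical columns and exhaustive search, and corresponds to an exponent of order at best $M^2/(\kappa^2D^2\log^2(N/D))$. Ramesh, Murthy and Tyagi [7] found the sample complexity $(D/M)^2\log N$ when a new random matrix is drawn for each vector and the error is averaged over these draws.

To our knowledge, the exponent has not been optimized over fixed matrices. In the regime stated in the abstract, we show that the squared logarithm is unavoidable for real Gaussian matrices, and we find the exact constant. For polynomial $N$, a better matrix removes this factor and has an efficient decoder. For superpolynomial $N$, no fixed matrix reaches the order $M^2/(\kappa^2D^2)$.

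*Notations:* The $k$th column of $\mathbf A$ is $\mathbf a_k$, and $\mathbf A_S$ consists of the columns indexed by $S$. The Khatri-Rao product is written $\odot$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

## 2. REVIEW OF THE MODEL AND OF COHERENCE

We observe

$$\mathbf y[l]=\mathbf A\mathbf x[l],\qquad 1\le l\le L.\tag{1}$$

Assumption A1 below holds throughout. The other two are invoked where needed.

**A1** The $\mathbf x[l]$ are i.i.d. $\mathcal N(\mathbf 0,\operatorname{diag}\mathbf r)$. The unknown vector $\mathbf r$ has a support $S_0$ of size at most $D$, and its nonzero entries lie in $[1,\kappa]$.

**A2** $N\ge M^2/2$.

**A3** $M\to\infty$, $D/M\to\infty$ and $D\log^4N=o(M^2)$.

A decoder $\hat S$ is any function of the measurements, and may depend on $\mathbf A$, $D$ and $\kappa$. Define

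$$E(\mathbf A)=\liminf_{L\to\infty}-\frac1L\log\,\inf_{\hat S}\sup_{\mathbf r}\mathcal P(\hat S\ne S_0),\qquad E^*=\sup_{\mathbf A\in\mathbb R^{M\times N}}E(\mathbf A).$$

Thus $e^{E(\mathbf A)}$ is the supremum of the values $\gamma$ for which a guarantee $\alpha\gamma^{-L}$ can hold. The columns of $\mathbf A$ may have arbitrary norms.

**Two-Sided Coherence:** Let

$$\varepsilon(M,N)=\min\Big\{\max_{j\ne k}|W_{jk}|:\ \mathbf W\in\mathbb R^{N\times N},\ W_{jj}=1,\ \operatorname{rank}\mathbf W\le M\Big\},\tag{2}$$

with value $0$ for $N\le M$. This quantity is at most $1$ and is nondecreasing in $N$. Restricting $\mathbf W$ to Gram matrices would give the smallest ordinary coherence. In (2), we may instead take $W_{jk}=\mathbf f_j^T\mathbf a_k$ with filters $\mathbf f_j$ different from the columns, as in [8].

Write $q=\log N/\log M$. For $M\ge16$ and $2M\le N\le e^M$, it is known that

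$$\frac{\max\{1/2,\ cq\}}{M}\le\varepsilon(M,N)^2\le\frac{C\min\{q^2,\ \log N\}}{M}.\tag{3}$$

The four bounds have the following sources.

- The bound $1/(2M)$ follows from $(\operatorname{tr}\mathbf W)^2\le M\|\mathbf W\|_F^2$.
- The bound $cq/M$ then follows from Alon's theorem [9], which gives $M\ge c\log N/(\varepsilon^2\log(1/\varepsilon))$ for $1/(2\sqrt N)\le\varepsilon<1/4$.
- For a prime $p$ and $d<p$, DeVore [10] constructs $p^{d+1}$ unit vectors in $\mathbb R^{p^2}$ with coherence at most $d/p$. Taking $\sqrt M/2\le p\le\sqrt M$ gives $Cq^2/M$.
- Random sign vectors give $C\log N/M$.

## 3. ANALYSIS OF THE ERROR EXPONENT

We first show that every matrix has a source that the others can nearly imitate. We then develop a decoder that approaches the resulting limit. Put

$$\varepsilon_0=\max\{M^{-1/2},\ \varepsilon(M,\lceil N/2D\rceil)\}.$$

### 3.1. Masking of a Source

The use of $\ell_1$ duality in the next proof is inspired by Elfving's theorem on optimal designs [11].

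**Lemma 1.** *Let $M<D<N$. For every $\mathbf A\in\mathbb R^{M\times N}$, there are an index $j$ and a vector $\mathbf u$ satisfying*

$$\mathbf A\mathbf u=\mathbf a_j,\qquad u_j=0,\qquad\|\mathbf u\|_0\le D-1,\tag{4}$$

*and $\|\mathbf u\|_2^2\le1/((D-M)\varepsilon_0^2)$.*

*Proof.* Let $n=D-M$. Suppose first that $\varepsilon_0=M^{-1/2}$. Take any $D$ columns, and let $\boldsymbol\Pi$ be the orthogonal projector onto the kernel of that submatrix. Its trace is at least $n$, so $\Pi_{jj}\ge n/D$ for some $j$. The vector $\mathbf u=\mathbf e_j-\boldsymbol\Pi\mathbf e_j/\Pi_{jj}$, extended by zeros, satisfies (4). Its squared norm is $1/\Pi_{jj}-1\le M/n$.

Otherwise $\varepsilon_0=\varepsilon(M,\lceil N/2D\rceil)>0$. Put $\rho=1/\varepsilon_0$ and

$$K_j=\{\mathbf u:\ u_j=0,\ \|\mathbf u\|_1\le\rho,\ \|\mathbf u\|_\infty\le\rho/n\}.$$

We claim that $\mathbf a_j\in\mathbf AK_j$ for some $j$. If not, strict separation gives, for each $j$, a vector $\mathbf f_j$ with

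$$\mathbf f_j^T\mathbf a_j=1>\max_{\mathbf u\in K_j}\mathbf f_j^T\mathbf A\mathbf u.$$

At most $n-1$ indices $k\ne j$ can satisfy $|\mathbf f_j^T\mathbf a_k|\ge\varepsilon_0$. Indeed, placing $\pm\rho/n$ on $n$ such indices would make the maximum at least $1$.

Join $j$ to each of these indices. The resulting undirected graph has average degree at most $2(n-1)$. By Turán's theorem, it has an independent set of size $\lceil N/2D\rceil$. On this set, the matrix $(\mathbf f_j^T\mathbf a_k)$ has rank at most $M$, unit diagonal, and off-diagonal magnitudes strictly below $\varepsilon_0$. This contradicts (2) and proves the claim.

Call a coordinate *free* if $0<|u_k|<\rho/n$. Choose $\mathbf u\in K_j$ with $\mathbf A\mathbf u=\mathbf a_j$ and with as few free coordinates as possible. The columns at the free coordinates are linearly independent. Otherwise we could move along a dependence, in a direction that does not increase $\|\mathbf u\|_1$, until one coordinate ceased to be free. Hence at most $M$ coordinates are free.

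If some coordinate is free, at most $n-1$ have magnitude $\rho/n$. If none is free, at most $n$ are nonzero. In both cases $\|\mathbf u\|_0\le D-1$. Finally, $\|\mathbf u\|_2^2\le\|\mathbf u\|_1\|\mathbf u\|_\infty\le\rho^2/n$. ∎

**Lemma 2.** *If $j$ and $\mathbf u$ satisfy (4), then $E(\mathbf A)\le\|\mathbf u\|_2^4/(16\kappa^2)$.*

*Proof.* Take $S\supseteq\operatorname{supp}\mathbf u$ with $j\notin S$ and $|S|\le D-1$. A decoder must distinguish $\mathbf r=\kappa\mathbf 1_S$ from $\mathbf r+\mathbf e_j$. By (4), the two laws of $\mathbf y[l]$ are the images under $\mathbf A_S$ of

$$\mathcal N(\mathbf 0,\kappa\mathbf I)\qquad\text{and}\qquad\mathcal N(\mathbf 0,\kappa\mathbf I+\mathbf u_S\mathbf u_S^T).$$

These differ only along $\mathbf u_S$. The problem is therefore at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(0,1+t)$, where $t=\|\mathbf u\|_2^2/\kappa$. By Chernoff's theorem, the best exponent of that test is

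$$\max_{0\le s\le1}\tfrac12\big[\log(1+st)-s\log(1+t)\big].$$

The bracket vanishes at $s=0,1$ and has second derivative at least $-t^2$. It is therefore at most $s(1-s)t^2/2\le t^2/8$. ∎

### 3.2. Concentration Inequalities

Our decoder uses $m=o(M)$ rows for a rough estimate of $\mathbf r$. We first show that these rows can be spared without changing $\varepsilon$ to first order.

**Lemma 3.** *Let $N\ge2M$, $m\ge50\log N$ and $m\log N=o(M)$. Then $\varepsilon(M-m,N)\le(1+o(1))\,\varepsilon(M,N)$.*

*Proof.* Let $\mathbf W$ attain $\varepsilon=\varepsilon(M,N)$. We use the following duality for the factorization norm [12]:

$$\min_{\mathbf W=\mathbf F^T\mathbf B}\ \max_{j,k}\|\mathbf f_j\|_2\|\mathbf b_k\|_2=\max_{\|\mathbf p\|_2=\|\mathbf p'\|_2=1}\|\operatorname{diag}(\mathbf p)\mathbf W\operatorname{diag}(\mathbf p')\|_*.$$

Let $\mathbf X$ be the matrix on the right. Since its rank is at most $M$, we have $\|\mathbf X\|_*=\langle\mathbf U,\mathbf X\rangle$ for some $\mathbf U$ with $\|\mathbf U\|\le1$ and $\|\mathbf U\|_F\le\sqrt M$. The diagonal of $\mathbf X$ contributes at most $\sum_j|p_jp_j'|\le1$. Its off-diagonal part has Frobenius norm at most $\varepsilon$. Using (3),

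$$\|\mathbf X\|_*\le1+\varepsilon\sqrt M\le3\varepsilon\sqrt M.$$

Hence $W_{jk}=\mathbf f_j^T\mathbf b_k$, with all squared norms at most $3\varepsilon\sqrt M$. We may take these vectors in $\mathbb R^M$: project the $\mathbf f_j$ onto the span of the $\mathbf b_k$, and then the $\mathbf b_k$ onto the span of the new $\mathbf f_j$.

Let $\mathbf Q$ project onto a uniformly random $m$-dimensional subspace of $\mathbb R^M$. For fixed $\mathbf z$ and $0<\theta<1$, the value $\|\mathbf Q\mathbf z\|_2^2$ lies within a factor $1\pm\theta$ of $(m/M)\|\mathbf z\|_2^2$, except with probability $2e^{-m\theta^2/12}$ [13]. Take $\theta=7\sqrt{\log N/m}$. By a union bound, some $\mathbf Q$ has this property for all $2N^2$ vectors $\mathbf f_j\pm\mathbf b_k$. Polarization gives

$$\Big|\mathbf f_j^T(\mathbf I-\mathbf Q)\mathbf b_k-\Big(1-\frac mM\Big)W_{jk}\Big|\le\frac{\theta m}{M}\,3\varepsilon\sqrt M=21\,\varepsilon\sqrt{\frac{m\log N}{M}}=o(\varepsilon).$$

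The matrix $\mathbf F^T(\mathbf I-\mathbf Q)\mathbf B$ has rank at most $M-m$. Dividing each row by its diagonal entry, which is $1+o(1)$, finishes the proof. ∎

The next bound is standard (compare [14]), but we need its constant. Define the increasing function $\psi(t)=t^2/(4(1+t))$ for $t>0$.

**Lemma 4.** *Let $\hat{\mathbf R}$ be the sample correlation matrix of $L$ independent $\mathcal N(\mathbf 0,\mathbf R)$ vectors. If $\mathbf H$ is symmetric and $\|\mathbf R^{1/2}\mathbf H\mathbf R^{1/2}\|_F\le b$, then for $x>0$,*

$$\mathcal P\big(\langle\mathbf H,\hat{\mathbf R}-\mathbf R\rangle\ge x\big)\le e^{-L\psi(x/b)}.$$

*Proof.* The inner product is an average of $L$ independent copies of $\sum_i\lambda_i(z_i^2-1)$, where the $z_i$ are independent standard normals and $\sum_i\lambda_i^2\le b^2$. For $0<s<1/(2b)$, each copy has log moment generating function

$$\sum_i\big[-s\lambda_i-\tfrac12\log(1-2s\lambda_i)\big]\le\frac{s^2b^2}{1-2sb}.$$

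Apply the Chernoff bound with $s=x/(2b(b+x))$. ∎

The following lemma adapts the analysis of nonnegative least squares in [6, 17].

**Lemma 5.** *There are absolute constants $C_0,C_1$ with the following property. Let $\mathbf G\in\mathbb R^{m\times N}$ have i.i.d. $\mathcal N(0,1/m)$ entries, where $C_0\sqrt D\log N\le m\le\min\{D,\sqrt N\}$. With probability tending to $1$ as $m\to\infty$,*

$$\|\mathbf G_S\|^2\le C_1D\log N/m\qquad\text{for all }|S|\le D,\tag{5}$$

$$\|\mathbf r'-\mathbf r\|_1\le C_1\sqrt D\,\|(\mathbf G\odot\mathbf G)(\mathbf r'-\mathbf r)\|_2\qquad\text{for all }\mathbf r,\mathbf r'\succeq\mathbf 0,\ \|\mathbf r\|_0\le D.\tag{6}$$

*Proof.* For $|S|=D$, we have $\mathcal P(\sqrt m\|\mathbf G_S\|>\sqrt m+\sqrt D+x)\le e^{-x^2/2}$. Taking $x=2\sqrt{D\log N}$ and a union bound over at most $N^D$ sets gives (5).

All the $\|\mathbf g_k\|_2^2$ lie in $[1/2,2]$, except with probability $2Ne^{-cm}$. Put $\mathbf w_k=\mathbf g_k/\|\mathbf g_k\|_2$, and let $\boldsymbol\Phi$ have columns $\operatorname{vec}(\mathbf w_k\mathbf w_k^T-\mathbf I/m)$. Fengler and Jung [15, Corollary 1 and Section II-C] prove the following for independent uniform unit vectors and $N\ge m^2$. If $s\le cm^2/\log^2(eN/(cm^2))$, then the column-normalized $\boldsymbol\Phi$ has restricted isometry constant $\delta_s\le1/2$, except with probability $Ce^{-cm}$.

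For large $C_0$, this applies with $s=2D$. By [16, Theorem 6.13], there is then an absolute $\rho_0<1$ such that

$$\|\mathbf z_T\|_1\le\rho_0\|\mathbf z_{T^c}\|_1+C\sqrt D\|\boldsymbol\Phi\mathbf z\|_2\qquad\text{for all }\mathbf z\text{ and }|T|\le D.$$

Take $z_k=\|\mathbf g_k\|_2^2(r_k'-r_k)$ and $T=\operatorname{supp}\mathbf r$. Since $\mathbf z$ is nonnegative outside $T$, we have $\|\mathbf z_{T^c}\|_1\le|\mathbf 1^T\mathbf z|+\|\mathbf z_T\|_1$. Together these inequalities give

$$\|\mathbf z\|_1\le C\big(|\mathbf 1^T\mathbf z|+\sqrt D\|\boldsymbol\Phi\mathbf z\|_2\big).$$

Traceless matrices are orthogonal to $\mathbf I$, so

$$\|(\mathbf G\odot\mathbf G)(\mathbf r'-\mathbf r)\|_2^2=\|\boldsymbol\Phi\mathbf z\|_2^2+(\mathbf 1^T\mathbf z)^2/m.$$

Since $m\le D$ and $\|\mathbf r'-\mathbf r\|_1\le2\|\mathbf z\|_1$, (6) follows. ∎

### 3.3. Probability of Support Recovery by a Two-Stage Decoder

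Form $\mathbf A$ by stacking $\mathbf B\in\mathbb R^{(M-m)\times N}$ above $\mathbf G\in\mathbb R^{m\times N}$. Let $\hat{\mathbf R}_B,\hat{\mathbf R}_G$ be the sample correlation matrices of the two blocks of measurements, with means $\mathbf R_B,\mathbf R_G$. Choose $\mathbf F$ so that $\mathbf W=\mathbf F^T\mathbf B$ has unit diagonal. The decoder computes

$$\tilde{\mathbf r}\in\arg\min_{\mathbf r'\succeq\mathbf 0}\|(\mathbf G\odot\mathbf G)\mathbf r'-\operatorname{vec}\hat{\mathbf R}_G\|_2,\tag{7}$$

$$\hat r_j=\mathbf f_j^T\hat{\mathbf R}_B\mathbf f_j-\sum_{k\ne j}W_{jk}^2\tilde r_k,\qquad\hat S=\{j:\hat r_j>1/2\}.\tag{8}$$

Step (7) is the program of [1] with zero penalty, applied to the small block. Step (8) subtracts the estimated interference from the output power of each filter, in the spirit of the debiased LASSO [18].

**Lemma 6.** *Let $\mathbf G$ satisfy (5) and (6), and let $0<\eta<1$. Suppose that $|W_{jk}|\le\mu$ for $j\ne k$, and that $\sum_{k\in S\setminus\{j\}}W_{jk}^2\le v$ for all $j$ and $|S|\le D$. If*

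$$m\ge\frac{4C_1^2\sqrt D\log N}{\eta}\cdot\frac{D\mu^2}{1+v},\tag{9}$$

*then, for every $\mathbf r$ in A1 and every $L$,*

$$\mathcal P(\hat S\ne S_0)\le\big(2N+5^{m^2}\big)\exp\Big(-\frac{(1-\eta)^2L}{16\kappa^2(v+2)^2}\Big).\tag{10}$$

*Proof.* We have $\mathbf f_j^T\mathbf R_B\mathbf f_j=r_j+\sum_{k\ne j}W_{jk}^2r_k\le\kappa(1+v)$. Therefore

$$|\hat r_j-r_j|\le|\mathbf f_j^T(\hat{\mathbf R}_B-\mathbf R_B)\mathbf f_j|+\mu^2\|\tilde{\mathbf r}-\mathbf r\|_1.\tag{11}$$

Put $t_0=(1-\eta)/(2\kappa(1+v))$. Apply Lemma 4 with $\mathbf H=\pm\mathbf f_j\mathbf f_j^T$ and $b=\kappa(1+v)$. The first term of (11) is below $(1-\eta)/2$ for all $j$, except with probability $2Ne^{-L\psi(t_0)}$.

For the second term, put $\mathbf Z=\hat{\mathbf R}_G-\mathbf R_G$. Optimality in (7) gives $\|(\mathbf G\odot\mathbf G)(\tilde{\mathbf r}-\mathbf r)\|_2\le2\|\mathbf Z\|_F$. Let $\mathcal H$ be a $1/2$-net of the Frobenius unit sphere of symmetric $m\times m$ matrices, with $|\mathcal H|\le5^{m^2}$. By (6),

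$$\mu^2\|\tilde{\mathbf r}-\mathbf r\|_1\le4C_1\mu^2\sqrt D\,\max_{\mathbf H\in\mathcal H}\langle\mathbf H,\mathbf Z\rangle.$$

This is below $\eta/2$ unless the maximum reaches $x=\eta/(8C_1\mu^2\sqrt D)$. By (5), Lemma 4 applies to each $\mathbf H\in\mathcal H$ with $b=C_1\kappa D\log N/m$. Condition (9) gives $x/b\ge t_0$, so this exception has probability at most $5^{m^2}e^{-L\psi(t_0)}$.

Outside the two exceptional events, $|\hat r_j-r_j|<1/2$ for all $j$, and hence $\hat S=S_0$. Finally, $(1+v)^2(1+t_0)\le(v+2)^2$, so $\psi(t_0)$ is at least the exponent in (10). ∎

### 3.4. The Best Exponent

We can now state the main result.

**Theorem 1.** *Consider the model (1) under A1.*

*(a) If $M<D<N$, then every $\mathbf A\in\mathbb R^{M\times N}$ satisfies*

$$E(\mathbf A)\le\frac1{16\kappa^2(D-M)^2\varepsilon_0^4}.$$

*(b) Under A2 and A3, there is an $\mathbf A\in\mathbb R^{M\times N}$ for which the decoder (7)–(8) has exponent at least*

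$$\frac{1-o(1)}{16\kappa^2D^2\varepsilon(M,N)^4}.$$

*Proof.* Part (a) follows from Lemmas 1 and 2. For (b), put

$$\eta=\Big(\frac{\sqrt D\log^2N}{M}\Big)^{1/2},\tag{12}$$

which tends to $0$ by A3. Let $m=\lceil C_2\eta^{-1}\sqrt D\log N\rceil$, where $C_2=\max\{C_0,4C_1^2\}$. Then $m\log N/M=O(\eta)$, and Lemmas 3 and 5 apply for large $M$.

Choose $\mathbf G$ satisfying (5) and (6). Choose $\mathbf W=\mathbf F^T\mathbf B$ attaining $\mu=\varepsilon(M-m,N)$, and put $v=D\mu^2$. Then (9) holds. Lemma 3 gives $v\le(1+o(1))D\varepsilon(M,N)^2$, and (3) gives $D\varepsilon(M,N)^2\ge D/(2M)\to\infty$. The claim follows from (10). ∎

The proof also gives a meaning to the quantity $D\mu_A^2$ of [1] when it is large. Under A2 and A3, take any matrix with unit columns and coherence $\mu_A$, use its columns as filters, and append $o(M)$ Gaussian rows as above. With probability tending to $1$, the exponent is at least $(1-o(1))/(4\kappa D\mu_A^2)^2$.

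**Corollary 1.** *Assume A1–A3, and let $q=\log N/\log M$.*

*(i) We have*

$$\frac{c}{\min\{q^4,\log^2N\}}\le\frac{\kappa^2D^2}{M^2}\,E^*\le\frac{C}{q^2}.$$

*In particular, $E^*=\Theta(M^2/(\kappa^2D^2))$ if and only if $q$ stays bounded.*

*(ii) If $M$ is a power of $4$ and $N=M^2/2$, then $E^*=(1+o(1))M^2/(16\kappa^2D^2)$.*

*(iii) Suppose that $q\to\infty$, and put $N_i=(2D)^iN$ for $0\le i\le\lfloor q/2\rfloor$. For all but a vanishing fraction of these $i$, the best exponent with $N_i$ columns is*

$$\frac{1+o(1)}{16\kappa^2D^2\varepsilon(M,N_i)^4}.$$

*Proof.* (i) The lower bound follows from Theorem 1(b) and (3). For the upper bound, it suffices to show that $\varepsilon_0^2\ge cq/M$. This is immediate if $q\le4$. If $q>4$, then $N/2D\ge N/M^2\ge\sqrt N$ for large $M$, and (3) applies.

(ii) Kerdock codes give $M/2+1$ mutually unbiased bases of $\mathbb R^M$ [19]. Hence $\varepsilon(M,N)\le M^{-1/2}\le\varepsilon_0$, and the bounds of Theorem 1 agree asymptotically.

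(iii) Every $N_i$ is at most $N^2$, so A3 holds uniformly in $i$. The numbers $\log[\varepsilon(M,N_i)/\varepsilon(M,N_{i-1})]$, $i\ge1$, are nonnegative. By (3), their sum is at most $\log(C\sqrt q)$. Thus only $O(\sqrt q\log q)=o(q)$ of them exceed $q^{-1/2}$. For the remaining $i\ge1$, the two bounds of Theorem 1 have ratio $1+o(1)$. ∎

For bounded $q$, a DeVore matrix with $\mathbf F=\mathbf B$ attains the order in (i). Both the randomized construction and the decoder then run in polynomial time.

**Remark (known support size).** Masking also limits decoders that know $|S_0|=D$. Under A2 and A3, apply Lemma 1 with sparsity $\lfloor D/2\rfloor$ to two disjoint halves of the columns. This gives indices $i,j$ and a set $S$ of size $D-1$ that avoids them and supports both representations. In each case, the parameter $t$ in Lemma 2 is at most $\bar t=CM/(\kappa Dq)$.

The data under $\kappa\mathbf 1_S+\mathbf e_i$ and under $\kappa\mathbf 1_S+\mathbf e_j$ each have relative entropy at most $L\bar t^{\,2}/4$ from the data under $\kappa\mathbf 1_S$. By Pinsker's inequality, their total variation distance is at most $\bar t\sqrt{L/2}$. Error probability at most $1/3$ therefore requires

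$$L\ge c\,\kappa^2(D/M)^2(\log N/\log M)^2.$$

So when $\log N\gg\log^2M$, no fixed matrix achieves the sample complexity of [7] for every support.

## 4. COMPARISON WITH GAUSSIAN MATRICES

The experiments in [1] use a single draw of a Gaussian matrix. Its exponent can be determined to first order.

**Theorem 2.** *Assume A1–A3, and let $\mathbf A$ have i.i.d. $\mathcal N(0,1)$ entries. With probability tending to $1$,*

$$E(\mathbf A)=(1+o(1))\frac{M^2}{64\kappa^2D^2\log^2(N/D)},$$

*and the decoder (7)–(8) attains this value to first order.*

*Proof.* Put $\lambda=\log(N/D)$, which tends to infinity. All estimates below hold with probability tending to $1$.

*Upper bound.* Condition on $\mathbf a_1$, and rotate so that $\mathbf a_1=\|\mathbf a_1\|_2\mathbf e_1$. The other columns remain independent standard Gaussian vectors. Let $S$ index the $D-1$ largest values of $|A_{1k}|$, $k\ge2$, and let $\mathbf h^T$ be the first row of $\mathbf A_S$.

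For fixed $0<\zeta<1$, the number of $k\ge2$ with $A_{1k}^2\ge2(1-\zeta)\lambda$ is binomial with mean $De^{(\zeta-o(1))\lambda}\gg D$. Hence $\|\mathbf h\|_2^2\ge(2-o(1))D\lambda$.

Let $\boldsymbol\Pi$ project onto the kernel of the other $M-1$ rows of $\mathbf A_S$. This kernel is uniformly distributed and independent of $\mathbf h$. Consequently, the nonnegative variable $1-\|\boldsymbol\Pi\mathbf h\|_2^2/\|\mathbf h\|_2^2$ has mean $(M-1)/(D-1)\to0$. The vector supported on $S$ with

$$\mathbf u_S=\|\mathbf a_1\|_2\,\boldsymbol\Pi\mathbf h/\|\boldsymbol\Pi\mathbf h\|_2^2$$

satisfies (4) with $j=1$, and $\|\mathbf u\|_2^2\le(1+o(1))M/(2D\lambda)$. Lemma 2 gives the upper bound.

*Lower bound.* Take $\eta$ from (12), and let $m=\lceil C_2\eta^{-1}\sqrt D\log^2N\rceil=o(M)$. Let $\mathbf B$ be the first $M-m$ rows of $\mathbf A$. Let $\mathbf G$ be the remaining rows divided by $\sqrt m$, a scaling that the decoder can perform. Lemma 5 applies to $\mathbf G$.

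Take $\mathbf f_j=\mathbf b_j/\|\mathbf b_j\|_2^2$. Since $\log N=o(M)$, we have $\|\mathbf b_j\|_2^2=(1+o(1))M$ uniformly in $j$. Given $\mathbf b_j$, the variables $\|\mathbf b_j\|_2W_{jk}$, $k\ne j$, are independent standard normals. A union bound lets us take $\mu^2=7\log N/M$.

To choose $v$, use the inequality $\mathcal P(\chi_D^2\ge D+2\sqrt{Dx}+2x)\le e^{-x}$ of [14], with $x=D(\lambda+1)+2\log N$. There are at most $N(eN/D)^D=e^x/N$ pairs $(j,S)$ with $|S|=D$ and $j\notin S$. We may therefore take $v=(2+o(1))D\lambda/M$.

For large $M$, we have $D\mu^2/(1+v)\le\log N$, so (9) holds. Since $v\to\infty$, Lemma 6 gives the matching exponent. ∎

By Corollary 1(i), the best exponent exceeds that of a Gaussian matrix by a factor of at least $c\log^2(N/D)/q^4$. Under A2 and A3, this factor tends to infinity whenever $\log N=o(\log^2M)$. The proof shows the cause: a Gaussian column has about $D$ neighbors whose squared correlations with it are $2\log(N/D)$ times the typical value, and together they mask it.

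## 5. CONCLUSION AND FUTURE WORK

For $N\ge M^2/2$ and $M\ll D\ll M^2/\log^4N$, we bounded the best error exponent from both sides in terms of two-sided coherence, with the same constant $1/16$. The bounds agree in order for polynomial $N$, and to first order in cases (ii) and (iii) of Corollary 1. We also found the first-order exponent of Gaussian matrices.

Three questions remain. We have not shown that the two bounds agree for every $N$, since one involves $N$ columns and the other $\lceil N/2D\rceil$. An explicit formula for superpolynomial $N$ would require closing the classical gap in (3). Finally, the prefactor in (10) is large, so our results concern the rate of decay and do not determine the smallest $L$ at which that rate takes effect.
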